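# Cleaning the Student ensemble of correlation matrices: exact lower bounds on the Kullback-Leibler entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be gained by cleaning the empirical correlation matrix of $N$ Student variables with exponent $\mu>2$, observed $T$ times, when $N/T\to q\in(0,1)$. We find the smallest Kullback-Leibler entropy per variable that a procedure using only this matrix can guarantee for every true correlation matrix. It is an explicit integral of the S-transform of the noise, and it is strictly larger than in the Gaussian case. If the true matrix has condition number at most $K$, the bound drops by $\pi^2J^3/(12\log^2K)$ to leading order, when $K\to\infty$ after $N\to\infty$; the constant $J$ is also explicit. A single rule, which modifies only the eigenvalues, attains both terms. The results hold for any rotationally invariant multiplicative noise that has a nondegenerate limiting spectrum and whose eigenvalues and their inverses are uniformly integrable.

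## I. INTRODUCTION

A correlation matrix of $N$ variables measured over $T$ days is a poor estimate of the true one when $q=N/T$ is of order one. It is therefore usually "cleaned" before use. Financial returns have an additional source of noise, because all stocks share a fluctuating volatility. In the elliptic model the returns on day $t$ are $r^t=\sigma_tC^{1/2}\eta^t$. Here the $\eta^t$ are standard Gaussian vectors, the $\sigma_t$ have a common law with $\mathbb E\sigma^2=1$, and all are independent. The Pearson matrix is
$$E=\frac1T\sum_t r^t(r^t)^\top=C^{1/2}WC^{1/2},\qquad W=\frac1T\sum_t\sigma_t^2\,\eta^t(\eta^t)^\top. \tag{1}$$
The Student ensemble is the case $\sigma_t^2=(\mu/2-1)/s_t$, where $s_t$ is Gamma distributed with shape $\mu/2>1$. We allow $C$ to be any positive definite matrix.

Biroli, Bouchaud and Potters [1] computed the spectrum of $W$. They also obtained the large $N$ form of the Kullback-Leibler entropy between two Student laws,
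$$S(C_1;C_2)=\frac N2\log\Big(\frac1N\operatorname{Tr}C_2^{-1}C_1\Big)-\frac12\log\det(C_2^{-1}C_1), \tag{2}$$
which we take as our definition. It equals the Gaussian entropy minimized over the scale of $C_1$. Following Tumminello, Lillo and Mantegna [2], they noted that the mean values of $S(E;C)$ and of $S(E_1;E_2)$, for independent samples, do not depend on $C$. We call these values, per variable, $Z$ and $Z'$. They serve as benchmarks, and a useful cleaning should do better.

In this work we determine how much better. The answer involves a single function $\gamma(x)>0$, the logarithmic derivative of the S-transform of the noise. The benchmarks are
$$Z=\frac12\int_0^1(1-x)\gamma\,dx,\qquad Z'=Z+\frac12\int_0^1x\gamma\,dx, \tag{3}$$
and the best values that cleaning can guarantee are
$$Z_*=\frac12\int_0^1\log\big(1+(1-x)\gamma\big)dx,\qquad Z'_*=Z+\frac12\int_0^1\log(1+x\gamma)\,dx. \tag{4}$$
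One might hope that such worst cases need condition numbers that grow with $N$. They do not. Bounding the condition number by $K$ helps only at order $1/\log^2K$, and we compute the constant.

For Gaussian data the unrestricted problem goes back to James and Stein [3], and $Z_*$ is then the limit of their minimax risk. Takemura [4] and Dey and Srinivasan [5] gave rotationally invariant minimax rules. The rule used below is Takemura's construction with new weights. Elliptic data have been treated in fixed dimension, with independent radii [6] and with one radius for the whole sample [7].

In large dimension, the optimal eigenvalue cleaning for a given spectrum of $C$ was found by Ledoit and Péché [8] and by Ledoit and Wolf [9]. Bun, Allez, Bouchaud and Potters [10] extended it to general multiplicative noise by the replica method. The entropy of optimally cleaned matrices has been studied for particular populations [11]. These works fix the spectrum of $C$ and do not identify the worst one. To our knowledge (4) is new for Student data, and the term in $1/\log^2K$ is new even for Gaussian data. That term is a random matrix analogue of the second-order minimax risk for a bounded Gaussian mean [12].

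## II. THE BEST GUARANTEED ENTROPY

### A. The noise and its transforms

We observe $E=C^{1/2}WC^{1/2}$ under the following assumption, which is checked for the Student ensemble in Section V.

**(H)** *The real positive definite matrix $W$ has a law invariant under orthogonal conjugation. Its empirical spectrum converges in probability to a law $\nu$ on $(0,\infty)$ that is not a point mass. The function $w+1/w$ is uniformly integrable under the mean empirical spectra.*

Let $\xi$ be a logistic variable, with density $k(t)=e^t/(1+e^t)^2$ and variance $\pi^2/3$. For a law $\nu$ on $(0,\infty)$ put
$$X_\nu(\zeta)=\int\frac{w}{w+e^\zeta}\,\nu(dw),\qquad |\operatorname{Im}\zeta|<\pi .$$
For real $\zeta$ this is the probability that $\log w+\xi>\zeta$. Let $\theta_\nu(x)$, $0<x<1$, be the inverse function, and write $\omega=e^{\theta_\nu(x)}$. Define
$$m(x)=\frac{x\omega}{1-x},\qquad H(x)=(1-x)m(x)=\int\frac{w\omega}{w+\omega}\,d\nu,$$
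$$\gamma=-\frac{m'}m,\qquad \Lambda=-H'=m\big(1+(1-x)\gamma\big),\qquad \psi=-\frac{\Lambda'}\Lambda,\qquad J=\int_0^1\psi^{2/3}dx .$$
Thus $1/m(x)$ is the S-transform of $\nu$ at $-x$.

The number $m$ is the mean of $w$ under $\nu$ reweighted by $1/(w+\omega)$. It decreases from $m(0)=\int w\,d\nu$ to $m(1)=(\int w^{-1}d\nu)^{-1}$. Likewise $\Lambda$ is the mean of $w$ under $\nu$ reweighted by $k(\theta_\nu-\log w)$. Since $k$ is strictly log-concave, $\psi>0$. It follows that $m(1)\le\Lambda(x)\le m(0)/x$.

For $x$ uniform on $(0,1)$, $\theta_\nu(x)$ has the law of $\log w+\xi$. Hence $\int_0^1\log m\,dx=\int\log w\,d\nu$. Integration by parts then turns the expressions of [1],
$$Z=\tfrac12\log m(0)-\tfrac12\int\log w\,d\nu,\qquad Z'=\tfrac12\log\frac{m(0)}{m(1)},$$
into (3). The same identity gives
$$Z_*=\frac12\int_0^1\log\Lambda\,dx-\frac12\int\log w\,d\nu. \tag{5}$$

### B. Main result

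A cleaning procedure is any measurable map $E\mapsto\hat C$ with positive definite values. For $1\le K\le\infty$ let
$$Z_N(K)=\inf_{\hat C}\ \sup_{\operatorname{cond}(C)\le K}\ \frac1N\,\mathbb E\,S(\hat C;C).$$

**Theorem.** *Assume (H). Then $0<J<\infty$, and:*

1. *$Z_N(\infty)\to Z_*$ as $N\to\infty$.*
2. *As $K\to\infty$, both $\liminf_NZ_N(K)$ and $\limsup_NZ_N(K)$ are equal to*
$$Z_*-\frac{\pi^2J^3+o(1)}{12\log^2K}. \tag{6}$$

*Both values are attained by the rule (8) below, which keeps the eigenvectors of $E$ and depends on $\nu$ but not on $K$. The lower bounds remain valid if the eigenvalues of $C$ are disclosed.*

Section III proves the upper bounds and Section IV the lower bounds. Throughout, $L=\log K$.

### C. Preliminaries

We use two standard facts of free probability. First, if $W$ is invariant, $C$ is deterministic, and both have uniformly bounded and convergent spectra, then their normalized mixed traces converge in probability to those of a free pair [13]. Second, the S-transform is multiplicative [14]. In our notation, the limiting spectrum $\rho$ of $E$ satisfies
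$$\theta_\rho(x)=\theta_C(x)+\log m(x), \tag{7}$$
where $\theta_C$ belongs to the limiting spectrum of $C$.

Clipping the eigenvalues of $W$ to $[1/n,n]$ is a perturbation whose relative rank vanishes as $n\to\infty$. So convergence to $\rho$ and Eq. (7) also hold under (H).

**Lemma 1.** *There are $c,c'>0$ such that $\theta_\nu,m,H,\Lambda$ extend analytically to the discs $|x'-x|\le c\,x(1-x)$, $0<x<1$. On each disc,*
$$|\theta_\nu(x')-\theta_\nu(x)|\le\pi/8,\qquad|\log m(x')|\le c',\qquad|\log\Lambda(x')-\log\Lambda(x)|\le c'.$$

*Proof.* For real $t$ and small complex $s$, we have $k(t+s)/k(t)=1+O(|s|)$ uniformly in $t$. Hence $X_\nu'(\theta+s)/X_\nu'(\theta)=1+O(|s|)$ for real $\theta$, and the same holds for $\Lambda$ as a function of $\theta$. So $X_\nu$ is injective on a disc of fixed small radius about $\theta$, and the image contains a disc of radius proportional to $|X_\nu'(\theta)|$.

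The ratio $|X_\nu'|/(X_\nu(1-X_\nu))$ is positive and continuous on $\mathbb R$. It tends to $1$ at $\pm\infty$ because $\int(w+1/w)d\nu<\infty$, so it is bounded below. The bound on $m$ follows from its definition. ∎

By Cauchy's estimates, the $j$-th derivatives of $\log m$ and $\log\Lambda$ are $O((x(1-x))^{-j})$ on discs of half this radius. In particular $J<\infty$.

## III. AN OPTIMAL CLEANING RULE

### A. Random projections

For a positive definite matrix $B$, let $P_j$ be the orthogonal projector onto $B^{1/2}V_j$, where $V_1\subset\dots\subset V_N$ is a uniformly random flag of subspaces. Let $\bar P_j$ be its mean over the flag. Estimates of the following kind are known in the theory of sketching [15].

**Lemma 2.** *The matrix $\bar P_j$ is diagonal in any eigenbasis of $B$. If the spectrum of $B$ converges to a law $\rho$ on $(0,\infty)$ and $j/N\to x\in(0,1)$, then $\|\bar P_j-B(B+e^{\theta_\rho(x)})^{-1}\|\to0$.*

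*Proof.* Take $B=\operatorname{diag}(b_i)$, and let $V_j$ be spanned by the columns of a Gaussian $N\times j$ matrix with rows $g_i$. Changing the signs of rows shows that $\bar P_j$ is diagonal. Put $M=\sum_ib_ig_ig_i^\top$ and $M_i=M-b_ig_ig_i^\top$. Then
$$(P_j)_{ii}=\frac{b_i\kappa_i}{1+b_i\kappa_i},\qquad\kappa_i=g_i^\top M_i^{-1}g_i .$$
At least $(1+x)N/2$ of the $b_i$ exceed a fixed positive number. The usual bound on the least singular value of a rectangular Gaussian matrix gives $\max_i\|M_i^{-1}\|=O(1/N)$ with probability tending to one.

Concentration of Gaussian quadratic forms and the bound $|\operatorname{Tr}M_i^{-1}-\operatorname{Tr}M^{-1}|\le\|M_i^{-1}\|$ now give $\max_i|\kappa_i-\operatorname{Tr}M^{-1}|\to0$ in probability. The identity $\operatorname{Tr}P_j=j$ forces $\operatorname{Tr}M^{-1}\to e^{-\theta_\rho(x)}$. ∎

### B. The rule and its entropy

The function $\phi=1/\Lambda$ extends to a continuous increasing function on $[0,1]$. Using the projectors of $B=E$, with $P_0=0$, define
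$$\hat C=E^{1/2}\Phi E^{1/2},\qquad\Phi=\sum_{j=1}^N\phi(j/N)\,(\bar P_j-\bar P_{j-1}). \tag{8}$$
By Lemma 2, only the eigenvalues of $E$ are modified.

Let the columns of $V$ span $V_j$, and put $V'=C^{1/2}V$. Then
$$\operatorname{Tr}C^{-1}E^{1/2}P_jE^{1/2}=\operatorname{Tr}WV'(V'^\top WV')^{-1}V'^\top W .$$
Since $W$ is invariant, the mean of this quantity depends only on $j$. We may therefore compute $\mathbb E\operatorname{Tr}C^{-1}\hat C$ with $C=I$. In that case Lemma 2 and (H) give $N^{-1}\mathbb E\operatorname{Tr}W(I-\bar P_j)\to H(x)$. The left side is monotone in $j$, and the convergence also holds at $j=0$ and $j=N$. Hence
$$N^{-1}\mathbb E\operatorname{Tr}C^{-1}\hat C\to-\int_0^1\phi\,dH=1 .$$
By Jensen's inequality, uniformly in $C$,
$$\frac1N\mathbb E\,S(\hat C;C)\le-\frac1{2N}\mathbb E\log\det\Phi-\frac12\int\log w\,d\nu+o(1). \tag{9}$$

The matrix $\Phi$ is an average of matrices with eigenvalues $\phi(j/N)$. So, for every convex decreasing function $\chi$,
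$$\frac1N\operatorname{Tr}\chi(\Phi)\le\frac1N\sum_j\chi(\phi(j/N))\le\int_0^1\chi(\phi)\,dx. \tag{10}$$
Taking $\chi=-\log$ in (10) and using (5) and (9), we obtain $\limsup_NZ_N(\infty)\le Z_*$.

### C. The gain from a bounded condition number

Suppose now that $\operatorname{cond}(C)\le K$. By scale invariance we may put the spectrum of $C$ in $[1,K]$. Along a subsequence it converges, and the spectrum of $E$ then converges to some $\rho$. Since $W\preceq W^{1/2}CW^{1/2}\preceq KW$,
$$X_\nu(\zeta)\le X_\rho(\zeta)\le X_\nu(\zeta-L),\qquad\zeta\in\mathbb R. \tag{11}$$
Summation by parts in (8) and Lemma 2 give $\|\Phi-\varphi(E)\|\to0$ in probability, where
$$\varphi(\lambda)=\phi(1)-\int_0^1\frac{\lambda\,d\phi(x)}{\lambda+e^{\theta_\rho(x)}}=\mathbb E\,\phi\big(X_\rho(\log\lambda+\xi)\big). \tag{12}$$
Thus the rule multiplies each eigenvalue by the value of $1/\Lambda$ at its blurred rank, averaged over the blur.

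Eq. (10) with $\chi(t)=(-\log t-n)_+$ provides uniform integrability, so $N^{-1}\mathbb E\log\det\Phi\to\int\log\varphi\,d\rho$. The right side of (9) therefore tends to $Z_*-\Delta/2$, where
$$\Delta=\int\log\varphi\,d\rho-\int_0^1\log\phi\,dx .$$
The upper bound in (6) is a consequence of the next lemma.

**Lemma 3.** *Uniformly over the laws $\rho$ satisfying (11), $\Delta\ge(\pi^2J^3/6-o(1))/L^2$ as $L\to\infty$.*

*Proof.* Write $X=X_\rho$ and let $p$ be the law of $\ell=\log\lambda$. Put $r=p*k=-X'$ and $g=\log\phi(X)$, so that $g'=-\psi(X)r$. Since $X(\ell+\xi)$ is uniform on $(0,1)$,
$$\Delta=\int D_g(\ell)\,p(d\ell),\qquad D_g(\ell)=\log\mathbb Ee^{G}\ge0,\qquad G=g(\ell+\xi)-\mathbb Eg(\ell+\xi).$$
It suffices to treat sequences along which $\sup r$ either stays bounded below or tends to zero.

*Concentrated spectra.* Suppose $r(\zeta_0)>\delta$. As $|(\log r)'|\le1$, both $X$ and $g$ drop across $[\zeta_0-1,\zeta_0+1]$ by an amount bounded below in terms of $\delta$. Also $p$ gives mass at least $\delta$ to the interval $|\ell-\zeta_0|\le\log(4/\delta)$. For such $\ell$, the point $\ell+\xi$ falls on each side of $[\zeta_0-1,\zeta_0+1]$ with probability bounded below. So $\mathbb E(e^G-1-G)$ is bounded below, and hence so is $\Delta$. This is more than we need.

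*Spread spectra.* Suppose $\sup r\to0$, and fix $\varepsilon>0$. Write $g=g_0+g_1$, where $g_0'=g'\,1\{\varepsilon\le X\le1-\varepsilon\}$. Both terms are nonincreasing, so Chebyshev's association inequality gives $D_g\ge D_{g_0}+D_{g_1}\ge D_{g_0}$.

Let $G$ now refer to $g_0$. Then $|G|\le o(1)(1+|\xi|)$, uniformly in $\ell$. Combining
$$e^G\ge1+G+\tfrac12G^2e^{-|G|},\qquad(\mathbb E\xi G)^2\le\mathbb E[G^2e^{-|G|}]\ \mathbb E[\xi^2e^{|G|}],$$
we get
$$D_g(\ell)\ge(1-o(1))\frac3{2\pi^2}(\mathbb E\xi G)^2. \tag{13}$$
Integration by parts gives
$$-\mathbb E\xi G=\int k_1(t)\,|g_0'(\ell+t)|\,dt,\qquad k_1(t)=\int_t^\infty sk(s)\,ds .$$

The function $k_1$ is even and nonnegative, with integral $\pi^2/3$. The Fourier transforms $\hat k(u)=\pi u/\sinh\pi u$ and $\hat k_1(u)=-\hat k'(u)/u$ are nonnegative. The triangle $(1-\varepsilon|t|)_+$ is also positive definite. Hence the kernel
$$\kappa=k*\big(k_1(t)(1-\varepsilon|t|)_+\big)$$
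is nonnegative and positive definite. Its integral $c_\varepsilon$ tends to $\pi^2/3$ as $\varepsilon\to0$.

Cut $[2\varepsilon,1-2\varepsilon]$ into intervals $I_a$ of equal length $\delta$. Let $\psi_a=\min_{I_a}\psi$ and $A_a=X^{-1}(I_a)$. Because $\sup r\to0$, we have $p(A_a)=\delta+o(1)$ and
$$-\mathbb E\xi G\ge(1-o(1))\,\psi_a\,(\kappa*p)(\ell),\qquad\ell\in A_a .$$
Enlarge $A_a$ by $\sqrt L$ on each side, to an interval of length $L_a$. By (11), $\sum_aL_a\le L(1+o(1))$. Apply the Cauchy-Schwarz inequality for the form $\kappa$ to $p|_{A_a}$ and to Lebesgue measure on the enlarged interval. This gives
$$\int_{A_a}\kappa*p\ dp\ge(1-o(1))\,c_\varepsilon\delta^2/L_a .$$
Using (13), then Cauchy-Schwarz on each $A_a$, then Hölder's inequality, we find
$$\Delta\ge(1-o(1))\frac{3c_\varepsilon^2}{2\pi^2}\sum_a\frac{\psi_a^2\delta^3}{L_a^2}\ge(1-o(1))\frac{3c_\varepsilon^2}{2\pi^2L^2}\Big(\sum_a\psi_a^{2/3}\delta\Big)^3 .$$
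Let $\delta\to0$ and then $\varepsilon\to0$. ∎

## IV. LOWER BOUND ON THE ENTROPY

### A. Reduction to eigenvector overlaps

Let $B=W^{1/2}CW^{1/2}$. It has the same eigenvalues $\lambda_i$ as $E$. If $e_i$ are orthonormal eigenvectors of $E$, then $y_i=\lambda_i^{-1/2}W^{1/2}C^{1/2}e_i$ are orthonormal eigenvectors of $B$. Put
$$a_i=\lambda_i\,e_i^\top C^{-1}e_i=y_i^\top Wy_i .$$

**Lemma 4.** *Let $C=OC_0O^\top$, with $C_0$ fixed and $O$ Haar distributed. Every cleaning procedure satisfies*
$$\mathbb E\,S(\hat C;C)\ge\frac12\,\mathbb E\Big[\sum_i\log a_i-\log\det W\Big].$$

*Proof.* Let $D$ be a uniform diagonal matrix of signs. We claim that for positive definite $M$ and $\Omega$,
$$\mathbb E_D\log\Big(\frac1N\operatorname{Tr}MD\Omega D\Big)\ge\frac1N\log\det M+\frac1N\sum_i\log\Omega_{ii}. \tag{14}$$
For diagonal $M$ this is the arithmetic-geometric mean inequality. For general $M$ we use the matrix geometric mean $M\#M'$ [16]. It is symmetric in its arguments and commutes with congruences. Simultaneous diagonalization shows that
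$$\det(M\#M')=\sqrt{\det M\det M'},\qquad\operatorname{Tr}\Omega(M\#M')\le\sqrt{\operatorname{Tr}\Omega M\,\operatorname{Tr}\Omega M'} .$$
Let $D_i$ flip the $i$-th sign. Replacing $M$ by $M\#(D_iMD_i)$ preserves its determinant and does not increase the left side of (14). It makes $M$ commute with $D_i$ and preserves commutation with any other $D_j$. After $N$ such steps $M$ is diagonal, which proves (14).

Now let $\Omega_{ij}=e_i^\top C^{-1}e_j$ and $\lambda=\operatorname{diag}(\lambda_i)$. The pair $(C^{-1},E)$ is invariant under simultaneous rotations. It therefore has the law of $(UD\Omega DU^\top,U\lambda U^\top)$, where $U$ is Haar and $U,D,(\Omega,\lambda)$ are independent. The cleaned matrix does not depend on $D$. Apply (14) with $M=U^\top\hat CU$, and use $\det E=\det C\det W$. ∎

Note also that $1/a_i\le y_i^\top W^{-1}y_i$, so
$$N^{-1}\mathbb E\sum_i1/a_i=O(1). \tag{15}$$

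### B. A slowly varying spectrum

Let $f$ be a probability density on $[0,1]$, equal to $t^5(1-t)^5$ times a polynomial that is positive on $[0,1]$. Put $F(t)=\int_t^1f$. We place the logarithms of the eigenvalues of $C_0$ at the quantiles of the density $f(\ell/L)/L$, so that $\operatorname{cond}(C_0)\le K$. Implied constants below may depend on $\nu$ and $f$.

For $0<\operatorname{Re}\zeta<L$ write
$$t=\operatorname{Re}\zeta/L,\qquad d=L\min(t,1-t),\qquad v=F(t)(1-F(t))\asymp(d/L)^6 .$$
Then $f(t)/L\asymp v/d$, and $L^{-j}F^{(j)}(t)=O(v/d^j)$ for $j\ge1$. Let $I=[\sqrt L,L-\sqrt L]$.

**Lemma 5.** *For large $L$, the function $X_\rho$ has an analytic continuation $X$ to the rectangle $\operatorname{Re}\zeta\in I$, $|\operatorname{Im}\zeta|\le4$. There*
$$X(\zeta)=F(t)+O(v/d),\qquad X'(\zeta)=-\frac{f(t)}L\big(1+O(1/d)\big). \tag{16}$$

*Proof.* The transform $X_C$ is the convolution of $k$ with the upper tail function of the log-eigenvalues of $C_0$. That tail function equals the polynomial $F(\ell/L)$ on $[0,L]$. So $X_C(\zeta)$ is the polynomial $\mathbb EF((\zeta-\xi)/L)$ plus an integral over $\ell\notin[0,L]$. The integral is analytic for $0<\operatorname{Re}\zeta<L$, and it is $O(e^{-d})$ for $d\ge1$. By Taylor expansion, $X_C$ satisfies (16) whenever $d\ge\sqrt L/2$ and $\operatorname{Im}\zeta$ is bounded.

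By Lemma 1, $\log m(X_C(u))$ is then analytic and bounded by $c'$, with derivative $O(1/d)$. The equation
$$u=\zeta-\log m(X_C(u))$$
is thus solved by contraction on the disc $|u-\zeta|\le c'$. The solution is analytic, real for real $\zeta$, and satisfies $u'(\zeta)=1+O(1/d)$. The function $X(\zeta)=X_C(u(\zeta))$ inherits (16). By (7) it equals $X_\rho$ for real $\zeta$. ∎

By Stieltjes inversion, $\log\lambda$ has on $I$ the density
$$p(\ell)=-\frac1\pi\operatorname{Im}X(\ell+i\pi)=\frac{f(t)}L\big(1+O(1/d)\big). \tag{17}$$
On the same rectangle we define $\omega(\zeta)=\exp\theta_\nu(X(\zeta))$. Lemma 1 gives $|\arg\omega|\le\pi/8$.

### C. The overlaps

For $\ell\in I$, with $X$ and $\omega$ evaluated at $\ell+i\pi$, put
$$a(\ell)=\frac{\int w^2|w+\omega|^{-2}d\nu}{\int w|w+\omega|^{-2}d\nu}=\frac{H(\bar X)-H(X)}{X-\bar X}. \tag{18}$$
This is the local average of the $a_i$ expected from [8, 10]. Local averages are not enough here, since fluctuations of the individual $a_i$ would lower $\sum_i\log a_i$. The next lemma rules this out.

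**Lemma 6.** *For fixed large $L$,*
$$\liminf_N\frac1N\,\mathbb E\sum_{\log\lambda_i\in I}\log a_i\ge\int_I\log a(\ell)\,p(\ell)\,d\ell .$$

*Proof.* Put $R=(1+e^{-\zeta}B)^{-1}$, $R_0=\omega/(w+\omega)$ and $s=\sqrt w/(w+\omega)$. Primes denote the same quantities at a second point $\zeta'$. We first show that for bounded continuous $h$, in probability,
$$\frac1N\operatorname{Tr}R\,h(W)R'h(W)\to\int R_0R_0'h^2d\nu+[h]^2\Big(\int RR'\,d\rho-\int R_0R_0'\,d\nu\Big), \tag{19}$$
where $[h]=\int hss'd\nu\big/\int ss'd\nu$.

Start with a free pair $W,C$ of bounded, invertible positive operators, with trace $\tau$. We use a factorization in the spirit of Haagerup [17]. For real $\zeta$ let $x=X_\rho(\zeta)$, $\omega=e^{\theta_\nu(x)}$ and $\omega_C=e^{\theta_C(x)}$. By (7), $\omega\omega_C=e^\zeta(1-x)/x$. The operators
$$\alpha=C(C+\omega_C)^{-1}-x,\qquad\beta=W(W+\omega)^{-1}-x$$
have trace zero. With $z=x(1-x)$, direct multiplication gives
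$$(1-x-\alpha)(C+e^\zeta W^{-1})(x+\beta)=\omega_Cx\,(1+\alpha\beta/z).$$
For large $\zeta$ both $\alpha$ and $\beta$ are $O(x)$, so the last factor can be inverted by a geometric series. The result is
$$R=R_0-\omega\,s\,\Theta\,s,\qquad\Theta=\alpha/z-\alpha\beta\alpha/z^2+\alpha\beta\alpha\beta\alpha/z^3-\cdots,$$
where $R_0$ and $s$ are evaluated at $W$.

Alternating products of centered free variables have trace zero. So for any function $b$ of $W$, splitting $b$ into its trace and a centered part gives $\tau(\Theta b)=0$ and $\tau(\Theta b\Theta'b)=\tau(b)^2\tau(\Theta\Theta')$. Therefore
$$\tau(RhR'h)=\tau(R_0R_0'h^2)+\omega\omega'\,\tau(hss')^2\,\tau(\Theta\Theta').$$
Eliminating $\tau(\Theta\Theta')$ by means of the case $h=1$ yields (19) for large real $\zeta,\zeta'$. By analyticity it holds for all real $\zeta,\zeta'$.

Clipping $W$ changes each bounded factor on the left of (19) by a matrix of small relative rank. The right side is continuous under weak convergence of $\nu$ and $\rho$. Hence (19) holds under (H), and the limit of its left side exists and is analytic for $|\operatorname{Im}\zeta|,|\operatorname{Im}\zeta'|<\pi$. The identity thus extends to the part of the rectangle of Lemma 5 that lies in this strip. The denominator of $[h]$ does not vanish there, because $|\arg ss'|\le\pi/4$.

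Now take $\zeta=\ell+i(\pi-\delta)$ with $\ell\in I$. Fix $n\ge1$, and let $a^{(n)}(\zeta)$ be the real number $[\min(w,n)]$ computed at $\zeta'=\bar\zeta$. Choose $h=\min(w,n)-a^{(n)}(\zeta)$. The right side of (19) is then bounded uniformly in $\ell$ and $\delta$ in two cases:

- For $\zeta'=\bar\zeta$, because $[h]=0$.
- For $\zeta'=\zeta$, because $\int R^2d\rho=1-X(\zeta)+\partial_\zeta X(\zeta)$ is bounded by Lemma 5.

Subtracting these two cases, we see that the limit of $N^{-1}\operatorname{Tr}[(\operatorname{Im}R)\,h(W)(\operatorname{Im}R)\,h(W)]$ is $O(n^2)$.

The eigenvalues of $\operatorname{Im}R$ are
$$\frac{\sin\delta}{2(\cosh(\log\lambda_i-\ell)-\cos\delta)}>0 .$$
For small $\delta$ they exceed $1/(3\delta)$ when $|\log\lambda_i-\ell|\le\delta$. In the basis $y_i$ all terms of the trace are nonnegative.Keep only the diagonal terms, and write $a_i^{(n)}=y_i^\top\min(W,n)y_i$. With probability tending to one,
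$$\frac1N\sum_{|\log\lambda_i-\ell|\le\delta}\big(a_i^{(n)}-a^{(n)}(\zeta)\big)^2=O(n^2\delta^2).$$
Cover $I$ by $O(L/\delta)$ such windows and let $\delta\to0$. Since $a^{(n)}$ is continuous up to $\operatorname{Im}\zeta=\pi$, we obtain, in probability,
$$\frac1N\sum_{\log\lambda_i\in I}\big(a_i^{(n)}-a^{(n)}(\log\lambda_i+i\pi)\big)^2\to0 .$$
We have $a_i\ge a_i^{(n)}$. The bound (15) also holds for the $a_i^{(n)}$, which controls the negative part of their logarithms. Finally, $a^{(n)}(\ell+i\pi)$ increases to $a(\ell)$ as $n\to\infty$. ∎

### D. The least favourable spectrum

By (18), $a(\ell)$ is the mean of $\Lambda$ over the vertical segment from $\bar X$ to $X$, whose half-length is $\pi p(\ell)$. Let $b(\ell)$ be the mean of $\log\Lambda$ over the same segment. By Lemma 1 and (16), for $|y|\le\pi p$,
$$\log\Lambda(\operatorname{Re}X+iy)-\log\Lambda(\operatorname{Re}X)=-iy\,\psi(F(t))+O(d^{-2}),$$
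and the first term is $O(1/d)$. The mean of $y^2$ is $\pi^2p^2/3$. Expanding the exponential and using (17),
$$\log a-b=-\frac{\pi^2}{6L^2}f(t)^2\psi(F(t))^2+O(d^{-3}). \tag{20}$$
The error integrates against $p$ to $O(L^{-3})$.

To integrate $b$, let $\Psi$ be a real primitive of $\log\Lambda$. Then $b\,p=-\pi^{-1}\operatorname{Im}\Psi(X(\ell+i\pi))$, and Cauchy's theorem gives
$$\int_Ib\,p\,d\ell=\frac1\pi\int_0^\pi\operatorname{Re}\Big[\Psi\big(X(\sqrt L+iy)\big)-\Psi\big(X(L-\sqrt L+iy)\big)\Big]dy .$$
On these two sides $X$ is within $O(L^{-3})$ of $1$ and of $0$, respectively. Hence
$$\int_Ib\,p\,d\ell=\int_0^1\log\Lambda\,dx+O(L^{-3}\log L). \tag{21}$$
The same calculation with $\Psi(x)=x$ shows that a fraction $O(L^{-3})$ of the log-eigenvalues lies outside $I$. By (15) and Jensen's inequality, their contribution to $N^{-1}\mathbb E\sum_i\log a_i$ is at least $-O(L^{-3}\log L)$.

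Lemmas 4 and 6, together with (5), (20) and (21), now give
$$\liminf_NZ_N(K)\ge Z_*-\frac{\pi^2}{12L^2}\int_0^1f^3\psi(F)^2dt-O(L^{-3}\log L). \tag{22}$$

It remains to choose $f$. Regard $u=1/f$ as a function of $x=F(t)$. Then $\int_0^1u\,dx=1$, and the integral in (22) is $\int_0^1\psi^2u^{-2}dx$. Take
$$u\ \propto\ \psi^{2/3}+\varepsilon\,(x(1-x))^{-5/6}.$$
The integral is then at most $J(J+O(\varepsilon))^2$.

The second term of $u$ dominates at both ends, so $f/(t^5(1-t)^5)$ is continuous and positive on $[0,1]$. Approximate this ratio uniformly by polynomials, and normalize. The integrals converge, because $f^3\psi(F)^2=O(t^3(1-t)^3)$ uniformly.

The integral in (22) can therefore be made as close to $J^3$ as we wish. This proves the lower bound in (6). Since $Z_N(\infty)\ge Z_N(K)$, it also proves the lower bound in part 1, and the Theorem follows. ∎

The proof shows where the hard spectra lie: on a logarithmic scale, their density at rank $x$ is approximately proportional to $\psi(x)^{-2/3}$.

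## V. APPLICATIONS

### A. The two benchmarks

The second criterion of [1, 2] compares a cleaned matrix with an independent sample. Let $Z_N'(K)$ be defined like $Z_N(K)$, with $S(E_1;\hat C(E_2))$ in place of $S(\hat C;C)$.

**Corollary.** *Under (H), parts 1 and 2 of the Theorem hold for $Z'_N(K)$, with $Z_*$ replaced by $Z_*'$ and with $(x/m)'$ in place of $\Lambda$ in $J=\int_0^1|\Lambda'/\Lambda|^{2/3}dx$.*

*Proof.* Let $W_1$ be the noise of $E_1$, and put $M=C^{1/2}\hat C^{-1}C^{1/2}$. Then
$$S(E_1;\hat C)=S(\hat C^{-1};C^{-1})+\frac N2\log\frac{\operatorname{Tr}MW_1}{\operatorname{Tr}M}-\frac12\log\det W_1 .$$
By invariance and Jensen's inequality, the mean of the middle logarithm lies between $\mathbb E\log W_{11}$ and $\log\mathbb EW_{11}$. Both tend to $\log m(0)$. Indeed $W_{11}\to m(0)$ in probability and in mean, and $\mathbb E(1/W_{11})$ is bounded. So the last two terms contribute $NZ+o(N)$, uniformly in $C$ and in the procedure.

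The first term is the problem of the Theorem for $E_2^{-1}$. Its noise $W^{-1}$ satisfies (H), with $m(x)$ replaced by $1/m(1-x)$. The change of variable $x\to1-x$ gives the result. ∎

It is also suggested in [1] that $S(E;\hat C)<NZ$ signals insufficient cleaning. For the rule (8), Eq. (10) with $\chi(t)=1/t$, combined with (9), gives
$$\mathbb E\,S(E;\hat C)+\mathbb E\,S(\hat C;C)\le NZ+o(N).$$
The minimax rule therefore falls below that benchmark by at least its own error.

### B. Gaussian

For $q\in(0,1)$ we have $m=1-qx$ and $\Lambda=1+q-2qx$. Formula (6) becomes
$$\frac{(1+q)\log(1+q)+(1-q)\log(1-q)}{4q}-\frac{9\pi^2\big[(1+q)^{1/3}-(1-q)^{1/3}\big]^3+o(1)}{8q\log^2K}. \tag{23}$$

### C. Student

Let $q\in(0,1)$, $\mathbb E\sigma^2=1$ and $\mathbb E\sigma^{-4}<\infty$. This covers the Gaussian case, log-normal volatilities and every Student law with $\mu>2$.

We first check (H). Convergence of the spectrum is the theorem of Marčenko and Pastur [18]. For uniform integrability of $w$, split $W=W'+W''$ according to whether $\sigma_t^2\le n$. Then $W'$ is bounded by $n$ times a Wishart matrix, $N^{-1}\mathbb E\operatorname{Tr}W''$ is small for large $n$, and $\operatorname{Tr}(W-t)_+\le\operatorname{Tr}(W'-t)_++\operatorname{Tr}W''$.

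For $1/w$, let $G$ be the matrix with columns $\eta^t$, and let $G^+=G^\top(GG^\top)^{-1}$. The Gauss-Markov inequality gives $W^{-1}\preceq T(G^+)^\top\operatorname{diag}(\sigma_t^{-2})G^+$. Hence
$$\mathbb E\operatorname{Tr}W^{-2}\le T^2\,\mathbb E\sigma^{-4}\ \mathbb E\operatorname{Tr}(GG^\top)^{-2}=O(N).$$

Evaluated on the negative axis, the resolvent equation of [1, 18] reads
$$\mathbb Eh=1,\qquad h=\frac{\sigma^2}{m(x)+qx\sigma^2}.$$
Differentiating in $x$, we find
$$\gamma(x)=\frac{q\,\mathbb Eh^2}{1-qx\,\mathbb Eh^2}\ \ge\ \frac q{1-qx}, \tag{24}$$
with strict inequality unless $\sigma$ is constant. So $Z_*$ and $Z_*'$ are strictly larger than their Gaussian values. No cleaning of the Pearson matrix can guarantee to remove the volatility noise, even when the law of $\sigma$ is known.

This obstruction comes from forming the Pearson matrix. For $C=I$, Tyler's estimator is close to a Wishart matrix in operator norm [19]. It ignores the $\sigma_t$ and is equivariant up to a scalar. Conditionally on an event of probability tending to one, its noise therefore satisfies (H) with the Marčenko-Pastur law. On that event, applying (8) to it attains the Gaussian value.

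The table gives numerical values of (3) and (4) for $T=2N$.

| | $Z$ | $Z_*$ | $Z'$ | $Z'_*$ |
|---|---|---|---|---|
| Gaussian | 0.153 | 0.131 | 0.347 | 0.307 |
| Student, $\mu=4$ | 0.291 | 0.214 | 0.569 | 0.500 |

Here the best guarantee for a cleaned Student matrix, $0.214$, is worse than the entropy of an uncleaned Gaussian one. Our Student value of $Z'$ agrees with the table in [1]. For $Z$ that table lists $0.337$, whereas our evaluation of the same formula gives $0.291$. None of the proofs uses these numbers.

## VI. CONCLUSION

We have determined how far the entropy benchmarks of the Student ensemble can be improved by cleaning, for $\mu>2$ and $0<q<1$. Cleaning replaces an integrand $y$ in (3) by $\log(1+y)$, and no procedure can guarantee more. A large bound $K$ on the condition number gives only the further gain (6), and one eigenvalue rule achieves both terms.

We have not found the exact minimax value at fixed $K$. The cases $q\ge1$ and $\mu\le2$ fall outside (H) and also remain open here.
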